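\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ehs}{EHS\textsuperscript{+}}
\newcommand{\naw}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\col}[2]{\tbinom{#1}{#2}}
\newcommand{\Lang}{\mathit{Lang}}
\newcommand{\first}{\mathit{first}}
\newcommand{\last}{\mathit{last}}
\newcommand{\g}{\mathrm{g}}

\begin{document}
\title{Model Checking Epistemic Halpern-Shoham Logic with Pointwise Common Knowledge:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The logic \ehs{} of Lomuscio and Michaliszyn combines interval modalities, knowledge and regular labelling. Their main theorem states that model checking its $A\bar BLN$ fragment is decidable in non-elementary time. Their proof treats common knowledge \emph{pointwise}, comparing two intervals position by position. Under this reading we give a short proof that covers the whole logic and uses only the product and subset constructions on finite word automata. Their definition of common knowledge can also be read, more literally, in terms of \emph{chains} of intervals. We show that under that reading the theorem is false: model checking is undecidable for one fixed formula of the fragment. It remains decidable if common knowledge occurs under no temporal modality other than $B$, $D$ and $E$.
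\end{abstract}

\section{Introduction}

Model checking asks whether a given system satisfies a given formula. In interval temporal logics, such as the logic HS of Halpern and Shoham~\cite{HS91}, formulas are evaluated on finite stretches of a computation. A finite system usually has infinitely many of these, so even decidability requires an argument.

\textbf{The logic \ehs{}.}
Lomuscio and Michaliszyn extended HS with operators $K_i$ for knowledge and $C_\Gamma$ for common knowledge. They first labelled intervals by their endpoints~\cite{LM13,LM14}, and later by regular expressions~\cite{LM15,LM16}, which gives the logic \ehs{}. The main result of~\cite{LM15}, its Theorem~3, says that model checking the fragment with the modalities $\naw{A}$, $\naw{\bar B}$, $\naw{L}$, $\naw{N}$, $K_i$ and $C_\Gamma$ is decidable in non-elementary time.

The proof assigns a \emph{modal context tree} to each interval. It counts these trees, and shows that they ignore histories, determine truth and are compatible with extending an interval. A pumping argument then equates the semantics with a bounded one, which is checked by exhaustive search.

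The statement needs one clarification. Common knowledge is defined by a transitive closure, and~\cite{LM15} uses the same symbol for indistinguishability of states and of intervals. Taking the closure on states gives what we call the \emph{pointwise reading}. Taking it on intervals gives the \emph{chain reading}. The second is closer to the wording of the definition, but the proof relies on the first (see Example~\ref{e:readings}). The readings agree on formulas without $C_\Gamma$.

\textbf{Contribution.}
We prove the theorem under the pointwise reading, for all of \ehs{} and with an explicit time bound (Theorem~\ref{t:main}). We write an interval, together with its history, as a word with an underlined suffix. Each modality is then a one-line regular expression over pairs of letters, and a single product construction shows that every formula defines a regular language. No context trees, pumping or auxiliary semantics are needed.

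Under the chain reading the theorem cannot be proved, because the problem is undecidable (Theorem~\ref{t:undec}). Our argument still applies under that reading when no $C_\Gamma$ is in the scope of a temporal modality other than $\naw B$, $\naw D$ and $\naw E$ (Theorem~\ref{t:outer}). The proof of Theorem~\ref{t:main} uses neither of these two results.

\textbf{Related work.}
Decidability beyond the $A\bar BLN$ fragment is not a new claim. Michaliszyn and Witkowski~\cite{MW19} obtain it for epistemic HS with regular expressions by a reduction to satisfiability of monadic second-order logic on trees. Our proof needs neither that logic nor its decision procedure. We rely here on the abstract of~\cite{MW19} and have not checked how that paper treats common knowledge; by Theorem~\ref{t:undec}, no algorithm covers the chain reading in general.

Bozzelli, Molinari, Montanari and Peron~\cite{BMMP20} decide full HS with regular expressions by building word automata inductively, with separate constructions for the basic modalities. Their logic has no epistemic operators and their intervals have no histories.

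The principle behind our proof is known. Bekker and Goranko~\cite{BG08} show that modal formulas define regular sets in any model whose worlds are words, whose atoms are regular and whose relations are given by finite transducers. Our Lemma~\ref{l:product} is their Lemma~3, which they trace to Nivat, and our final induction is that of their Theorem~1. We prove both in full. Transducers have also been used to represent knowledge~\cite{AMP14,SL21}. What we add is the observation that the models of \ehs{}, under the pointwise reading, are of this kind.

Theorem~\ref{t:undec} is an interval counterpart of a result of van der Meyden and Shilov~\cite{MS99}, from which its idea comes: under synchronous perfect recall, model checking with ``until'' and common knowledge is undecidable. Length-preserving Thue systems were encoded in the walks of a graph by Wrochna~\cite{W14}, for a different purpose.

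\section{Interpreted systems with regular labelling}

We recall the setting of~\cite{LM15}. The language of a regular expression $e$ is written $\Lang(e)$, and $e^+$ abbreviates $ee^*$.

\begin{definition}
An \emph{interpreted system with regular labelling} (ISRL) has agents $0,\dots,m$. Agent $i$ has a finite set $L_i$ of local states, an initial state $l_i^0\in L_i$, a finite set $ACT_i$ of actions, a protocol $P_i:L_i\to 2^{ACT_i}$ and a transition relation $t_i\subseteq L_i\times (ACT_0\times\dots\times ACT_m)\times L_i$. The elements of $G=L_0\times\dots\times L_m$ are called \emph{configurations}. A labelling $\lambda$ maps each of finitely many propositional variables to a regular expression over $G$.
\end{definition}

Let $g_0=(l^0_0,\dots,l^0_m)$. We write $t^G((l_0,\dots,l_m),(l'_0,\dots,l'_m))$ if some joint action $a=(a_0,\dots,a_m)$ satisfies $a_i\in P_i(l_i)$ and $t_i(l_i,a,l'_i)$ for every $i$.

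\begin{definition}
The \emph{model} $M$ of an ISRL is the tree whose set of \emph{states} $S\subseteq G^+$ consists of the finite $t^G$-paths from $g_0$. Its root is $s_0=g_0$, and the children of $s$ are the states $sg$ with $g\in G$. An \emph{interval} is a non-empty sequence $I=s_1,\dots,s_k$ of states, each a child of the previous one.
\end{definition}

We put $|I|=k$, $\first(I)=s_1$ and $\last(I)=s_k$. The word $\g(I)\in G^k$ lists the last configurations of $s_1,\dots,s_k$. A configuration is \emph{reachable} if it occurs in some state.

\begin{example}\label{e:graph}
Take a finite directed graph with a start vertex $\alpha$ and two vertex labellings $o_1,o_2$. It yields an ISRL with agents $0,1,2$ as follows. The local states and the actions of agent $0$ are the vertices, and $P_0(x)$ is the set of successors of $x$. Agent $i\in\{1,2\}$ has the $o_i$-labels as local states and a single action, which is always allowed. When agent $0$ plays $y$, the three agents move to $y$, $o_1(y)$ and $o_2(y)$. We put $g_0=(\alpha,o_1(\alpha),o_2(\alpha))$.

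Every reachable configuration has the form $(x,o_1(x),o_2(x))$, and we identify it with $x$. On these configurations $t^G$ is the edge relation of the graph.
\end{example}

\section{The logic \ehs{}}

The temporal modalities refer to the following relations. Here $I_1$ and $I_2$ are existentially quantified intervals, and concatenations are required to be intervals.
\[
\begin{array}{ll@{\qquad}ll}
I R_A J: & \first(J)=\last(I), & I R_B J: & I=JI_1,\\
I R_N J: & \first(J)\text{ is a child of }\last(I), & I R_D J: & I=I_1JI_2,\\
I R_L J: & \first(J)\text{ is a proper descendant of }\last(I), & I R_E J: & I=I_1J,\\
 & & I R_O J: & II_1=I_2J.
\end{array}
\]
The inverse of $R_X$ is written $R_{\bar X}$. The set $\mathbb{HS}$ consists of these seven names and their barred versions.

\begin{definition}
The formulas of \ehs{} are given by
\[
\varphi ::= pi \mid p \mid \neg\varphi \mid \varphi\wedge\varphi \mid K_i\varphi \mid C_\Gamma\varphi \mid \naw X\varphi,
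\]
where $p$ is a variable, $i$ is an agent, $\Gamma$ is a non-empty\footnote{The formula $C_\emptyset\varphi$ means $\varphi$ or $\top$, depending on whether closures are taken to be reflexive, so it can be eliminated.} set of agents and $X\in\mathbb{HS}$. The \emph{$A\bar BLN$ fragment} allows only $X\in\{A,\bar B,L,N\}$.
\end{definition}

The \emph{lifting} of a relation ${\approx}\subseteq G^2$ relates intervals $I$ and $J$ when $\g(I)$ and $\g(J)$ have the same length and are $\approx$-related letter by letter. For reachable configurations, let $g\approx_i h$ mean that agent $i$ has the same local state in $g$ and $h$. The indistinguishability relation $\sim_i$ on intervals is the lifting of $\approx_i$. The relation $\sim_\Gamma$, written $(\bigcup_{i\in\Gamma}\sim_i)^*$ in~\cite{LM15}, has two readings.
\begin{itemize}
\item \emph{Pointwise:} $\sim_\Gamma$ is the lifting of the transitive closure of $\bigcup_{i\in\Gamma}\approx_i$.
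\item \emph{Chain:} $\sim_\Gamma$ is the transitive closure of $\bigcup_{i\in\Gamma}\sim_i$ on intervals.
\end{itemize}

\begin{definition}[Satisfaction]
Fix one of the readings. The Boolean connectives have their usual meaning, and:
\begin{itemize}
\item $M,I\models pi$ iff $|I|=1$;
\item $M,I\models p$ iff $\g(I)\in\Lang(\lambda(p))$;
\item $M,I\models K_i\varphi$ iff $M,J\models\varphi$ whenever $I\sim_i J$;
\item $M,I\models C_\Gamma\varphi$ iff $M,J\models\varphi$ whenever $I\sim_\Gamma J$;
\item $M,I\models\naw X\varphi$ iff $M,J\models\varphi$ for some $J$ with $IR_XJ$.
\end{itemize}
\end{definition}

\begin{example}\label{e:readings}
Apply Example~\ref{e:graph} to the cycle $a\to b\to c\to d\to a$, where $o_1(a)=o_1(c)$, $o_2(b)=o_2(d)$ and no other labels coincide. Let $\Gamma=\{1,2\}$, $\g(I)=ab$ and $\g(J)=cd$. Under the pointwise reading $I\sim_\Gamma J$. Under the chain reading this fails, since each agent can tell all of $ab$, $bc$, $cd$ and $da$ apart.

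Case~1 in the proof of Lemma~4 of~\cite{LM15} infers that $\sim_\Gamma$-related intervals remain related when they are extended by $\sim_\Gamma$-related states. This is valid under the pointwise reading. The intervals $I$ and $J$ refute it under the chain reading.
\end{example}

\section{The model checking problem}

\begin{definition}
The \emph{model checking problem} takes an ISRL, an interval $I$ of its model $M$ and a formula $\varphi$, and asks whether $M,I\models\varphi$.
\end{definition}

\begin{theorem}\label{t:main}
Under the pointwise reading, model checking ISRL against \ehs{}, and in particular against its $A\bar BLN$ fragment, is decidable. Formulas with at most $d$ nested modalities can be checked in $(d+1)$-fold exponential time.
\end{theorem}

We prove this by writing intervals as words. Let $\ul G$ be a disjoint, underlined copy of $G$, and let $\Sigma=G\cup\ul G$. We identify an interval $I$ with the word $\last(I)$ in which the last $|I|$ letters are underlined. Thus the set of all intervals is
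\[
W=\{\,x\ul u \mid x\in G^*,\ u\in G^+,\ xu\in S\,\}.
\]
The states of the interval $x\ul u$ are the prefixes of $xu$ longer than $x$, and $\g(x\ul u)=u$. The language $W$ is regular, since an automaton for it only has to remember the last letter it has read.

A \emph{column} is a pair in $(\Sigma\cup\{\epsilon\})^2$. A sequence of columns \emph{spells} the pair of words obtained by concatenating its first components and its second components. A \emph{pattern} is a regular expression over columns. A pattern $T$ \emph{describes} a relation $R\subseteq W^2$ if, for all $I,J\in W$, we have $IRJ$ iff some sequence in $\Lang(T)$ spells $(I,J)$. The pattern may also spell pairs outside $W^2$, so it does not have to check transitions.

\begin{lemma}\label{l:patterns}
Every $R_X$ with $X\in\mathbb{HS}$, and the lifting of every ${\approx}\subseteq G^2$, is described by a pattern.
\end{lemma}

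\begin{proof}
Put $g^\circ=g$, $g^\bullet=\ul g$ and $g^-=\epsilon$. For $\sigma,\tau\in\{\circ,\bullet,-\}$, let $\col\sigma\tau$ be the sum of the columns $(g^\sigma,g^\tau)$ over all $g\in G$. Let $e_\approx$ be the sum of the columns $(\ul g,\ul h)$ with $g\approx h$.

The table restates each definition as a shape for the words $I$ and $J$, where $x,y,z\in G^*$, $u,v,w\in G^+$ and $g\in G$. In the row for the lifting, $u$ and $v$ have equal length and are $\approx$-related letter by letter. Each pattern transcribes the shape factor by factor.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{relation} & I & J & \text{pattern}\\ \hline
R_A & x\ul{yg} & xy\ul{gz} &
 \col{\circ}{\circ}^*\col{\bullet}{\circ}^*\col{\bullet}{\bullet}\col{-}{\bullet}^*\\
R_B & x\ul{uv} & x\ul{u} &
 \col{\circ}{\circ}^*\col{\bullet}{\bullet}^+\col{\bullet}{-}^+\\
R_L & x\ul{u} & xuy\ul{v} &
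 \col{\circ}{\circ}^*\col{\bullet}{\circ}^+\col{-}{\circ}^*\col{-}{\bullet}^+\\
R_N & x\ul{u} & xu\ul{v} &
 \col{\circ}{\circ}^*\col{\bullet}{\circ}^+\col{-}{\bullet}^+\\
\text{lifting of }\approx & x\ul{u} & y\ul{v} &
 \col{\circ}{-}^*\col{-}{\circ}^*\,e_\approx^+\\ \hline
R_D & x\ul{uvw} & xu\ul{v} &
 \col{\circ}{\circ}^*\col{\bullet}{\circ}^+\col{\bullet}{\bullet}^+\col{\bullet}{-}^+\\
R_E & x\ul{uv} & xu\ul{v} &
 \col{\circ}{\circ}^*\col{\bullet}{\circ}^+\col{\bullet}{\bullet}^+\\
R_O\setminus R_L & x\ul{uv} & xu\ul{vw} &
 \col{\circ}{\circ}^*\col{\bullet}{\circ}^+\col{\bullet}{\bullet}^+\col{-}{\bullet}^+
\end{array}
\]
The equation $II_1=I_2J$ gives the last row if $|I_2|<|I|$, and gives $R_L$ otherwise. So $R_O$ is described by the sum of those two patterns. For an inverse relation, exchange the components of every column. (The $A\bar BLN$ fragment needs only the first five rows.)
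\qed
\end{proof}

\begin{lemma}\label{l:product}
From a pattern $T$ describing $R$ and an automaton for $Y\subseteq W$, one can compute an automaton for
$\naw R Y=\{I\in W\mid IRJ\text{ for some }J\in Y\}$.
\end{lemma}

\begin{proof}
Take an automaton $\mathcal T$ for $\Lang(T)$ and an automaton $\mathcal Y$ for $Y$, both without $\epsilon$-moves. Build an automaton on pairs of their states, a pair being initial (accepting) when both its components are. For each transition $q\to q'$ of $\mathcal T$ on a column $(a,b)$, add a transition $(q,r)\to(q',r')$ on $a$ whenever $\mathcal Y$ can go from $r$ to $r'$ reading $b$. If $b=\epsilon$ this means $r=r'$, and if $a=\epsilon$ the new transition is an $\epsilon$-move.

The new automaton accepts a word $I$ iff some sequence in $\Lang(T)$ spells a pair $(I,J)$ with $J\in Y$. Intersecting its language with $W$ gives $\naw RY$.
\qed
\end{proof}

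\begin{proof}[of Theorem~\ref{t:main}]
Let $\sem\varphi=\{I\in W\mid M,I\models\varphi\}$. By the definition of satisfaction,
\begin{align*}
\sem{pi}&=W\cap G^*\ul G, &
\sem{p}&=W\cap G^*\,\ul{\Lang(\lambda(p))},\\
\sem{\neg\varphi}&=W\setminus\sem\varphi, &
\sem{\varphi\wedge\psi}&=\sem\varphi\cap\sem\psi,\\
\sem{K_i\varphi}&=W\setminus\naw{\sim_i}(W\setminus\sem\varphi), &
\sem{C_\Gamma\varphi}&=W\setminus\naw{\sim_\Gamma}(W\setminus\sem\varphi),\\
\sem{\naw X\varphi}&=\naw{R_X}\sem\varphi.
\end{align*}
Both $\sim_i$ and $\sim_\Gamma$ are liftings of computable relations on the finite set $G$. By induction on $\varphi$, the two lemmas and the Boolean operations on automata therefore produce an automaton for $\sem\varphi$. Running it on $I$ decides the problem.

For the time bound, let $n$ be the size of the input and determinise after each step. We have $|G|\le 2^n$, and $t^G$, the patterns and the automata for $W$ and the atoms are computable in time $2^{O(n)}$. Formulas without modalities thus need $2^{O(n^2)}$ states. Every pattern in Lemma~\ref{l:patterns} has an automaton with $O(1)$ states. So if $k$ states suffice for $W$ and for the subformulas of modal depth less than $d$, then $2^{O(k)}$ suffice after one more modality, and $2^{O(nk)}$ after taking Boolean combinations. Each level of nesting adds one exponential, and each construction takes time polynomial in these bounds and $|G|$.
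\qed
\end{proof}

The proof uses the pointwise reading only to obtain a pattern for $\sim_\Gamma$. This use cannot be avoided.

\begin{theorem}\label{t:undec}
Under the chain reading, it is undecidable whether the model $M$ of a given ISRL satisfies
\[
M,s_0\models\naw A\,(p\wedge\neg C_{\{1,2\}}\neg q).
\]
This holds even if the only agents are $0,1,2$ and the labelling depends only on the endpoints of intervals.
\end{theorem}

The reason is that an interval can display a word to agent~1 and a rewritten form of that word to agent~2. A chain of intervals is then a derivation, and $\naw A$ chooses how much space the derivation may use. The proof is in Appendix~\ref{a:undec}. If that space is bounded, the construction of Theorem~\ref{t:main} applies again, as we show in Appendix~\ref{a:outer}.

\begin{theorem}\label{t:outer}
Under the chain reading, model checking ISRL is decidable for the \ehs{} formulas in which no $C_\Gamma$ is in the scope of a temporal modality other than $\naw B$, $\naw D$ and $\naw E$.
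\end{theorem}

\section{Conclusions and Future Work}

With pointwise common knowledge, every modality of \ehs{} is computed by a transducer with a constant number of states, and decidability follows from one product construction. The same proof accommodates any further modality that has a computable pattern.

With common knowledge defined by chains of intervals, one occurrence of $C_\Gamma$ under one $\naw A$ already gives undecidability. It would be useful to identify natural classes of systems in which the chain relation has a computable pattern, since the whole logic is decidable on any such class.

\appendix

\section{Proof of Theorem~\ref{t:undec}}\label{a:undec}

A \emph{Thue system} consists of a finite alphabet $\Theta$ and a finite symmetric set of \emph{rules} $(l,r)\in\Theta^+\times\Theta^+$. For $u,v\in\Theta^*$ we write $u\equiv v$ if $v$ is obtained from $u$ in finitely many steps, each replacing a factor $l$ by $r$ for some rule $(l,r)$. The relation $\equiv$ is a congruence. By the theorem of Post~\cite{Post47}, proved independently by Markov, no algorithm decides, given a Thue system and $u,v\in\Theta^+$, whether $u\equiv v$. We reduce from this problem.

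We first make rewriting preserve length. Let $\#$, $\triangleright$ and $\triangleleft$ be new letters, and let $\overline x$ be the word $x$ with these letters deleted. The \emph{tiles} are the pairs
\[
(a,a),\qquad (a\#,\#a),\qquad (\#a,a\#),\qquad (l\#^{|r|},\,r\#^{|l|}),
\]
where $a\in\Theta\cup\{\#\}$ and $(l,r)$ is a rule. We write $x\Rightarrow y$ if $(x,y)$ is a componentwise concatenation of one or more tiles. In particular, $x\Rightarrow x$ for every non-empty word $x$ over $\Theta\cup\{\#\}$.

\begin{lemma}\label{l:tiles}
(a) If $x\Rightarrow y$, then $\overline x\equiv\overline y$.
(b) If $u\equiv v$, then $u\#^j\Rightarrow^* v\#^k$ for some $j,k\ge1$.
\end{lemma}

\begin{proof}
Part (a) holds for single tiles, and $\equiv$ is a congruence.

For (b), take a derivation of $v$ from $u$ and pad all its words on the right with $\#$ to a common length. Choose this length so that each padding is non-empty and at least as long as every side of a rule. A step from $xly$ to $xry$ is then simulated, for some $e\ge0$, by
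\[
xly\#^{|r|+e}\ \Rightarrow^*\ xl\#^{|r|}y\#^e\ \Rightarrow\ xr\#^{|l|}y\#^e\ \Rightarrow^*\ xry\#^{|l|+e},
\]
where the first and last parts only move copies of $\#$.
\qed
\end{proof}

We now build a graph as in Example~\ref{e:graph}. A \emph{track} for a pair $(x,y)$ of words of equal length is a directed path of new vertices whose $o_1$-labels form $x$ and whose $o_2$-labels form $y$. The graph has the following parts.
\begin{itemize}
\item There is a start vertex $\alpha$, with both labels $\triangleright$. There are three \emph{end vertices} $\omega$, $\omega_u$ and $\omega_v$, each with both labels $\triangleleft$ and a loop.
\item There is a track for each tile. The first vertex of each of these tracks has an edge from $\alpha$. The last vertex of each has edges to $\omega$ and to the first vertices of all of them.
\item There is a track for $(u\#,u\#)$. Its first vertex has an edge from $\alpha$, and its last vertex has a loop and an edge to $\omega_u$. A track for $(v\#,v\#)$ is attached in the same way to $\alpha$ and $\omega_v$.
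\end{itemize}
We put $\lambda(p)=\alpha G^*\omega_u$ and $\lambda(q)=\alpha G^*\omega_v$; these depend only on endpoints. For $i\in\{1,2\}$, let $o_i(I)$ be the word of $o_i$-labels along the walk $\g(I)$. Then $I\sim_i J$ iff $o_i(I)=o_i(J)$. We claim that the formula of the theorem holds at $s_0$ iff $u\equiv v$.

\medskip\noindent\textbf{From the formula to a derivation.}
Call an interval $I$ \emph{complete} if $\g(I)$ leads from $\alpha$ to an end vertex. For either $i$, this holds iff $o_i(I)$ begins with $\triangleright$ and ends with $\triangleleft$. Hence $\sim_1$ and $\sim_2$ preserve completeness.

The walk of a complete interval $I$ follows the track of $u$, the track of $v$, or a sequence of whole tile tracks. In each case $\overline{o_1(I)}\equiv\overline{o_2(I)}$, the third by Lemma~\ref{l:tiles}(a). So $I$ determines a single $\equiv$-class. A $\sim_i$-step keeps the word $o_i(I)$, and therefore keeps this class.

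If the formula holds, a chain of such steps leads from an interval satisfying $p$ to an interval satisfying $q$. Both are complete. The first has the class of $u$ and the second has the class of $v$, so $u\equiv v$.

\medskip\noindent\textbf{From a derivation to the formula.}
Let $u\equiv v$. By Lemma~\ref{l:tiles}(b), we have $u\#^j=x_0\Rightarrow x_1\Rightarrow\dots\Rightarrow x_n=v\#^k$ with $j,k\ge1$. Whenever $x\Rightarrow y$, the tile tracks provide an interval $I(x,y)$ whose two label words are ${\triangleright}x{\triangleleft}$ and ${\triangleright}y{\triangleleft}$. For every $h<n$,
\[
I(x_h,x_h)\ \sim_1\ I(x_h,x_{h+1})\ \sim_2\ I(x_{h+1},x_{h+1}).
\]
The track of $u$ provides an interval $I_u\sim_1 I(x_0,x_0)$ that starts at $s_0$ and satisfies $p$. The track of $v$ provides an interval $I_v\sim_1 I(x_n,x_n)$ that satisfies $q$. Thus $s_0R_AI_u$ and $I_u\sim_{\{1,2\}}I_v$, so the formula holds at $s_0$.
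\qed

\section{Proof of Theorem~\ref{t:outer}}\label{a:outer}

Let $k$ be the length of the input interval. The words $\g(J)$ with $|J|\le k$ are exactly the non-empty $t^G$-paths of at most $k$ reachable configurations. Form a finite graph on these words, joining two words of equal length if, for some $i\in\Gamma$, they are $\approx_i$-related letter by letter. For intervals of length at most $k$, we have $J\sim_\Gamma J'$ under the chain reading iff $\g(J)$ and $\g(J')$ lie in the same component of this graph.

The restriction of $\sim_\Gamma$ to these intervals is therefore described by the computable pattern $\col{\circ}{-}^*\col{-}{\circ}^*F$. Here $F$ is the finite sum of the sequences $(\ul{g_1},\ul{h_1})\cdots(\ul{g_j},\ul{h_j})$ for which $g_1\cdots g_j$ and $h_1\cdots h_j$ lie in the same component.

Run the construction of Theorem~\ref{t:main} with this pattern for $\sim_\Gamma$. We show by induction that the set computed for each subformula $\psi$ is correct on intervals of length at most $k$. If $\psi$ contains no common knowledge operator, the set is correct on all intervals. Otherwise the main connective of $\psi$ is Boolean or one of $K_i$, $C_\Gamma$, $\naw B$, $\naw D$ and $\naw E$. None of these refers to a longer interval, so the induction hypothesis applies. In particular, the answer for the input interval is correct.
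\qed

\end{document}
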